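# Instance-Optimal Relative Loss Bounds for Temporal-Difference Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forster and Warmuth showed that discounted sums of future reinforcement signals can be predicted on-line with a relative loss of at most $1+\frac{4\gamma}{1-\gamma}$ times Vovk's bound for linear regression, where $\gamma$ is the discount rate. We give an algorithm with the same order of running time and a smaller bound, which is computed from the eligibility traces of the instances. For regularized comparators and *every* bounded sequence of instances, the new bound is optimal up to a factor of four and an additive constant, even among learners that know the instances in advance. If the linear predictors are added to arbitrary offsets, we determine the min-max relative loss of every sequence of instances exactly. In the worst case the factor of Forster and Warmuth drops to an explicit number $\kappa(\gamma)\le 1+\frac{16}{27}\frac{\gamma}{1-\gamma}$, which is the best possible for every $\gamma$ and every dimension $n\ge2$. In particular, the lower bound that they conjectured fails for i.i.d. instances whenever $\gamma>0$.

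**Keywords:** temporal-difference learning, on-line learning, relative loss bounds, eligibility traces, min-max regret

## 1. Introduction

To evaluate a policy, a learner has to predict a long-term return that it never observes. Relative loss bounds measure the cost of this without any assumption on how the states are generated. The best known logarithmic bound multiplies the bound for linear regression by one large factor, whatever the sequence of states. In this paper we ask how difficult each individual sequence is.

We use the model of Schapire and Warmuth (1996) and Forster and Warmuth (2003). In trial $t=1,2,\ldots$ the learner

- sees an *instance* $x_t\in\mathbb R^n$,
- outputs a *prediction* $\hat y_t\in\mathbb R$,
- sees a *reinforcement signal* $r_t\in\mathbb R$.

For a known discount rate $\gamma\in[0,1)$, the *outcome* of trial $t$ is

$$y_t=\sum_{s=t}^\infty\gamma^{s-t}r_s=r_t+\gamma y_{t+1}.\tag{1.1}$$

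We assume $|y_t|\le Y$ for all $t$, where $Y>0$. For a parameter $a\ge0$ the *relative loss* is

$$R_T=\sum_{t=1}^T(y_t-\hat y_t)^2-\inf_{w\in\mathbb R^n}\Big(\sum_{t=1}^T(y_t-g_t-w\cdot x_t)^2+a\|w\|^2\Big).\tag{1.2}$$

In the *standard model*, which is that of Forster and Warmuth, all $g_t$ are zero. In the *offset model* an arbitrary real number $g_t$ is revealed together with $x_t$. It could be the output of an existing value function that the linear predictor is meant to correct. Our upper bounds hold in both models.

Forster and Warmuth proved $R_T\le Y^2(1+\frac{4\gamma}{1-\gamma})\sum_th_t$, where $h_t$ is the leverage of $x_t$ (see Section 2). We prove $R_T\le Y^2B_T$, where $B_T$ is computed from the leverages of the eligibility traces (Theorem 6.1). This bound is tight in three senses.

- In the standard model with $a>0$, no learner can guarantee less than $Y^2B_T/4$ minus a constant on any given bounded sequence of instances (Theorem 9.2).
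- In the offset model, the min-max relative loss of each sequence of instances equals the value of an explicit concave program. Our bound exceeds it by a factor of at most $1+\gamma$ (Theorem 9.1).
- We always have $B_T\le\kappa(\gamma)\sum_th_t$, where
$$\kappa(\gamma)=\max_{0\le m\le1}\frac{(1-m^2)(2-\gamma+\gamma m)}{2(1-\gamma)}.\tag{1.3}$$
In the standard model with $n\ge2$ and $a>0$, no algorithm achieves a smaller factor (Theorem 9.3).

Section 2 fixes notation, and Sections 3 and 4 review earlier bounds. We describe the algorithm in Section 5 and analyze it in Section 6. Section 7 treats episodes, and Section 8 gives a variant that does not need to know $Y$. The lower bounds are in Section 9.

## 2. Notation and preliminaries

Vectors are columns, $x'$ is the transpose of $x$, and $A^+$ is the pseudoinverse of $A$. For symmetric matrices, $A\le B$ means that $B-A$ is positive semi-definite. Let

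$$A_t=aI+\sum_{s=1}^tx_sx_s',\qquad z_t=\gamma z_{t-1}+x_t,\qquad z_0=0.$$

The vector $z_t$ is the *eligibility trace* (Sutton, 1988). The *leverages* of the instance and of the trace, and a decaying maximum of the latter, are

$$h_t=x_t'A_t^+x_t,\qquad q_t=z_t'A_t^+z_t,\qquad Q_t=\max\{q_t,\gamma Q_{t-1}\},\qquad Q_0=0.$$

Our bounds are stated in terms of

$$B_T=\sum_{t=1}^T\frac{(Q_t-\gamma Q_{t-1})^2}{Q_t-\gamma^2Q_{t-1}},\qquad M_T=\sum_{t=1}^T(Q_t-\gamma Q_{t-1})=Q_T+(1-\gamma)\sum_{t<T}Q_t,\tag{2.1}$$

where $0/0=0$. Neither depends on the reinforcement signals, and for $\gamma=0$ both equal $\sum_th_t$.

If $A$ is positive semi-definite and $b$ lies in its range, then

$$\max_w\,(2w\cdot b-w'Aw)=b'A^+b.\tag{2.2}$$

Since $z_{t-1}$ lies in the range of $A_{t-1}$ and $A_{t-1}\le A_t$, this and the triangle inequality give

$$z_{t-1}'A_t^+z_{t-1}\le q_{t-1},\qquad\sqrt{q_t}\le\gamma\sqrt{q_{t-1}}+\sqrt{h_t}.\tag{2.3}$$

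The maximum in (1.3) is attained at $m=\gamma/(2-\gamma+2\sqrt{1-\gamma+\gamma^2})$. The function $(1-\gamma)\kappa(\gamma)$ is a maximum of affine functions of $\gamma$, so it extends to a continuous convex function on $[0,1]$. Its values at the endpoints are $1$ and $16/27$. Together with the choice $m=0$ this shows

$$1\le\kappa(\gamma)\le1+\frac{16}{27}\,\frac{\gamma}{1-\gamma},\tag{2.4}$$

and $16/27$ cannot be lowered. In particular $\kappa(\gamma)<\frac1{1-\gamma}$ for $\gamma>0$.

## 3. Known relative loss bounds for linear regression

For $\gamma=0$ the standard model is on-line linear regression. The algorithm of Vovk (2001) and Azoury and Warmuth (2001) has $R_T\le\sum_ty_t^2h_t$. If $a>0$ and $\|x_t\|\le X$, then

$$\sum_{t=1}^Th_t\le\ln\det\Big(\frac1aA_T\Big)\le n\ln\Big(1+\frac{TX^2}{an}\Big),\tag{3.1}$$

see Forster and Warmuth (2003, Theorems 3.1 and 3.2). Forster (1999) derived the algorithm by minimizing the worst-case relative loss as if the current trial were the last. Takimoto and Warmuth (2000) study this last-step principle further.

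For instances that are known in advance and satisfy a compatibility condition, Bartlett et al. (2015) computed the min-max relative loss exactly. For $a=0$, $n\ge2$ and unrestricted adaptive instances, no sublinear bound is possible (Chen et al., 2026). Qiu, Esposito, and Zhang (2025) treat labels that arrive with a delay, and their logarithmic bound is multiplied by the largest delay.

## 4. Known relative loss bounds for temporal-difference learning

Schapire and Warmuth (1996) analyzed a first order algorithm. Their relative loss bound grows like $\sqrt T$ when the loss of the comparator grows linearly. Sun and Bagnell (2015) bound the prediction error of algorithms that minimize the Bellman residual. The closest earlier result is the following, and we know of no later improvement of it.

**Theorem 4.1** (Forster & Warmuth, 2003, Theorem 6.1). *In the standard model with $a\ge0$, the temporal least squares (TLS) algorithm has*
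$$R_T\le Y^2\Big(1+\frac{4\gamma}{1-\gamma}\Big)\sum_{t=1}^Th_t.$$

In the proof of their Corollary 6.2 they also show that i.i.d. instances satisfy

$$\mathrm E\sum_{t=1}^Th_t\le n(1+\ln T).\tag{4.1}$$

For $a=0$ and episodes of length $\ell$, their Theorem 9.2 gives the lower bound

$$(1+\gamma^2+\cdots+\gamma^{2(\ell-1)})\big((n-\varepsilon)Y^2\ln\lfloor T/\ell\rfloor-C\big)\tag{4.2}$$

on the expected relative loss, with instances from a fixed finite set. For the outcomes (1.1) with $\gamma>0$ they have no lower bound, and they conjecture $\frac{n-\varepsilon}{1-\gamma}Y^2\ln T-C$.

## 5. A second order algorithm based on eligibility traces

We call the new algorithm the *trace min-max* (TMM) algorithm. It maintains

$$b_t=\sum_{s<t}r_sz_s-\sum_{s\le t}g_sx_s,\qquad f_t=\gamma f_{t-1}+\hat y_t-g_t,\qquad f_0=0,$$

and an interval $J_t=[c_t-Y,c_t+Y]$. Here $c_1=0$. For $\gamma>0$, $c_{t+1}$ is the number of smallest absolute value with

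$$|r_t+\gamma c_{t+1}-c_t|\le(1-\gamma)Y.\tag{5.1}$$

For $\gamma=0$ we set $c_{t+1}=0$. The prediction $\hat y_t$ is the point of $J_t$ closest to

$$p_t=\frac{g_t+z_t'A_t^+b_t-\gamma f_{t-1}+Q_tc_t}{1+Q_t-q_t}.\tag{5.2}$$

If $|r_t|\le(1-\gamma)Y$ for all $t$, then all $c_t$ vanish. In general the $c_t$ act like a shaping potential (Ng, Harada, & Russell, 1999) that makes the signals this small.

### 5.1. Motivation of the TMM algorithm

In trial $t$, all past outcomes are determined by the single unknown number $y_t$. For a hypothetical value $y\in\mathbb R$ put $y_{t,t}(y)=y$ and $y_{s,t}(y)=r_s+\gamma y_{s+1,t}(y)$ for $s<t$. Let $F_t(y)$ be the relative loss of the predictions $\hat y_1,\ldots,\hat y_t$ on these outcomes, and let $F_0=0$. Then $R_t=F_t(y_t)$.

We have $\sum_{s\le t}(y_{s,t}(y)-g_s)x_s=b_t+yz_t$. So (2.2) gives

$$\begin{aligned}F_t(y)&=\sum_{s\le t}\Big((\hat y_s-g_s)^2-2(\hat y_s-g_s)(y_{s,t}(y)-g_s)\Big)+(b_t+yz_t)'A_t^+(b_t+yz_t)\\&=q_ty^2+2(z_t'A_t^+b_t-f_t)\,y+\text{const}.\end{aligned}\tag{5.3}$$

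If $y=\hat y_t$, then the learner has no loss in trial $t$. The infimum in (1.2) cannot decrease when a trial is added. Hence

$$F_t(\hat y_t)\le F_{t-1}(r_{t-1}+\gamma\hat y_t).\tag{5.4}$$

We would therefore like the learner's own prediction to be the worst value of $y$. The function $F_t$ is convex, so we first add a term that makes it concave:

$$G_t(y)=F_t(y)+Q_t\big(Y^2-(y-c_t)^2\big).$$

By (5.2) and (5.3), the derivative of $G_t$ at $\hat y_t$ is $2(1+Q_t-q_t)(p_t-\hat y_t)$. Since $\hat y_t$ is the projection of $p_t$ onto $J_t$, we have $(p_t-\hat y_t)(y-\hat y_t)\le0$ for $y\in J_t$. Concavity now gives

$$G_t(\hat y_t)=\max_{y\in J_t}G_t(y).\tag{5.5}$$

The only property of $Q_t$ used here is $Q_t\ge q_t$.

This derivation combines the last-step principle of Section 3 with a fixed-point choice of the prediction, as in defensive forecasting (Vovk, Takemura, & Shafer, 2005). For $\gamma=0$ and $g_t=0$ it yields Vovk's prediction, clipped to $[-Y,Y]$.

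### 5.2. Implementation of the TMM algorithm

For $a>0$ the inverse of $A_t$ can be updated with the Sherman-Morrison formula. Like TLS, the algorithm then takes $O(n^2)$ operations per trial (Table 1).

*Table 1.* TMM for $a>0$ and $\gamma>0$.

```
S := I/a;  b := z := 0;  f := Q := c := 0
FOR t = 1, 2, ... DO
    receive x and g              (g = 0 in the standard model)
    S := S − (Sx)(Sx)'/(1 + x'Sx)
    z := γz + x;  b := b − gx
    q := z'Sz;    Q := max(q, γQ)
    p := (g + z'Sb − γf + Qc)/(1 + Q − q)
    predict ŷ := min(c + Y, max(c − Y, p))
    receive r
    f := γf + ŷ − g;  b := b + rz
    c := sign(c − r) · max(0, |c − r| − (1 − γ)Y)/γ
END FOR
```

## 6. Relative loss bounds for the TMM algorithm

We need three lemmas. The first shows that $J_t$ contains the outcome. The second bounds the relative loss by a sum of values of the function

$$\Delta(P,Q)=\max_{0\le m\le1}\Big((1-m^2)Q-\big(1-(1-\gamma+\gamma m)^2\big)P\Big),\qquad P,Q\ge0,$$

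and the third evaluates this function.

**Lemma 6.1.** *For all $t$, we have $y_t\in J_t$ and (5.1) holds.*

**Proof:** Clearly $y_1\in J_1$. Assume $y_t\in J_t$. For $\gamma>0$, (5.1) holds by definition, and for $\gamma=0$ it holds because $r_t=y_t$. If $c_{t+1}=0$, then $y_{t+1}\in J_{t+1}$. If $c_{t+1}>0$, then it is the smallest solution of (5.1), so
$$\gamma(c_{t+1}-Y)=c_t-Y-r_t\le y_t-r_t=\gamma y_{t+1}.$$
Also $y_{t+1}\le Y<c_{t+1}+Y$. The case $c_{t+1}<0$ is symmetric. □

**Lemma 6.2.** *Suppose that TMM is run with arbitrary numbers $P_t\ge q_t$ in place of $Q_t$, and let $P_0=0$. Then*
$$R_T\le Y^2\sum_{t=1}^T\Delta(P_{t-1},P_t).$$

**Proof:** Define $G_t$ with $P_t$, and let $V_t=\max_{J_t}G_t$. By Lemma 6.1, $R_T=F_T(y_T)\le V_T$. By (5.4) and (5.5), $V_1\le Y^2P_1=Y^2\Delta(0,P_1)$.

For $t\ge2$ put $m=|\hat y_t-c_t|/Y\in[0,1]$ and $\bar y=r_{t-1}+\gamma\hat y_t$. From (5.1) we get $|\bar y-c_{t-1}|\le(1-\gamma+\gamma m)Y$. So $\bar y\in J_{t-1}$, and

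$$\begin{aligned}V_t&\overset{(5.5)}=F_t(\hat y_t)+Y^2(1-m^2)P_t\overset{(5.4)}\le F_{t-1}(\bar y)+Y^2(1-m^2)P_t\\&\le V_{t-1}-Y^2\big(1-(1-\gamma+\gamma m)^2\big)P_{t-1}+Y^2(1-m^2)P_t\\&\le V_{t-1}+Y^2\Delta(P_{t-1},P_t).\qquad\square\end{aligned}$$

**Lemma 6.3.**

(i) *If $Q\ge\gamma P$, then $\Delta(P,Q)=\dfrac{(Q-\gamma P)^2}{Q-\gamma^2P}\le Q-\gamma P$. This also holds for $\gamma=1$.*

(ii) *If $\sqrt Q\le\gamma\sqrt P+\sqrt h$, then $\Delta(P,Q)\le\kappa(\gamma)h$.*

**Proof:** (i) Let $D=Q-\gamma^2P$ and $E=\gamma(1-\gamma)P$, so that $0\le E\le D$. The expression to be maximized is $D-2E+2Em-Dm^2$. It vanishes if $D=0$. Otherwise its maximum is $(D-E)^2/D\le D-E$, attained at $m=E/D$.

(ii) Fix $m\in[0,1]$ and let $\rho=(2-\gamma+\gamma m)/(1+m)$. Then $\rho-\gamma=2(1-\gamma)/(1+m)>0$, and

$$1-(1-\gamma+\gamma m)^2=\gamma\rho(1-m^2),\qquad\frac{(1-m^2)\rho}{\rho-\gamma}=\frac{(1-m^2)(2-\gamma+\gamma m)}{2(1-\gamma)}.\tag{6.1}$$

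The Cauchy-Schwarz inequality with weights $\gamma/\rho$ and $1-\gamma/\rho$ gives $Q\le\gamma\rho P+\frac{\rho}{\rho-\gamma}h$. By (6.1), the expression to be maximized equals $(1-m^2)(Q-\gamma\rho P)$, and this is at most $\kappa(\gamma)h$. □

Our main upper bound follows.

**Theorem 6.1.** *Let $\gamma\in[0,1)$ and $a\ge0$. For every sequence of instances, offsets and reinforcement signals with outcomes in $[-Y,Y]$, and for every $T$, the TMM algorithm has*

$$R_T\le Y^2B_T\le Y^2\min\Big\{M_T,\ \kappa(\gamma)\sum_{t=1}^Tx_t'A_t^+x_t\Big\}.$$

**Proof:** Lemmas 6.2 and 6.3(i) give $R_T\le Y^2B_T\le Y^2M_T$. If $Q_t=\gamma Q_{t-1}$, then the $t$-th term of $B_T$ is zero. Otherwise $Q_t=q_t$, and (2.3) gives $\sqrt{Q_t}\le\gamma\sqrt{Q_{t-1}}+\sqrt{h_t}$. By Lemma 6.3(ii) the term is then at most $\kappa(\gamma)h_t$. □

### 6.1. Worst case and average case relative loss bounds

**Corollary 6.1.** *The TMM algorithm satisfies the following bounds.*

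(i) *If $a>0$ and $\|x_t\|\le X$, then $R_T\le\kappa(\gamma)\,nY^2\ln(1+\frac{TX^2}{an})$.*

(ii) *If $a=0$ and the instances are i.i.d., then $\mathrm ER_T\le\kappa(\gamma)\,nY^2(1+\ln T)$.*

(iii) *If $a=0$ and the instances lie in a fixed finite set, then $R_T\le(\kappa(\gamma)+o(1))\,nY^2\ln T$, uniformly over all sequences.*

**Proof:** Parts (i) and (ii) follow from (3.1) and (4.1). In (iii), $A_t$ dominates the sum of $xx'$ over the distinct instances seen so far, and has the same range. There are finitely many such sums, so all nonzero eigenvalues of all $A_t$ are at least some $\lambda>0$. Hence $h_t\le(1+\varepsilon)\,x_t'(A_t+\varepsilon\lambda I)^{-1}x_t$ for every $\varepsilon>0$, and (3.1) applies. □

For $\gamma=0.9$ the factor in Theorem 4.1 is $37$, while $\kappa(0.9)<6.24$. As $\gamma\to1$ the ratio of the two factors tends to $27/4$.

By (2.4), the conjecture quoted in Section 4 is false for every $\gamma\in(0,1)$ if the instances are i.i.d. or come from a finite set. These are the kinds of instances that Forster and Warmuth use in their lower bounds.

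### 6.2. A bound without the factor $1/(1-\gamma)$

The quantity $M_T$ can be much smaller than $\kappa(\gamma)\sum_th_t$. We show this for table lookup, where each state is represented by a vector of the canonical basis.

**Corollary 6.2.** *Let $a\ge0$. Assume that the instances are canonical basis vectors, and that $x_s=x_t$ with $s<t$ implies $t-s\ge d$. Then TMM has*
$$R_T\le\frac{1+\gamma^d}{1-\gamma^d}\,nY^2(1+\ln T).$$

**Proof:** If $Q_t>\gamma Q_{t-1}$, then by (2.3)
$$Q_t-\gamma Q_{t-1}\le q_t-\gamma^2q_{t-1}\le h_t+2\gamma z_{t-1}'A_t^+x_t.$$
Here $A_t^+x_t=h_tx_t$ and $\gamma z_{t-1}\cdot x_t\le\gamma^d/(1-\gamma^d)$. Finally, $h_t\le1/k$ at the $k$-th occurrence of a state. □

If states recur no sooner than $1/(1-\gamma)$ trials apart, the factor is below $2.2$ for every $\gamma$.

## 7. Episodic learning

Now the trials are grouped into episodes, the learner is told when an episode begins, and the sum (1.1) stops at the end of the episode. We allow $\gamma=1$ and put $\kappa(1)=\infty$.

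Let $\gamma_t=0$ if trial $t$ ends an episode, and $\gamma_t=\gamma$ otherwise. Then $y_t=r_t+\gamma_ty_{t+1}$. The episodic TMM algorithm uses $\gamma_{t-1}$ instead of $\gamma$ in the definitions of $z_t$, $f_t$, $Q_t$, $c_t$ and $p_t$.

**Theorem 7.1.** *Let $a\ge0$, let the outcomes lie in $[-Y,Y]$, and let all episodes have length at most $\ell$. Put $H=1+\gamma+\cdots+\gamma^{\ell-1}$. Then episodic TMM has*
$$R_T\le Y^2\min\{H,\kappa(\gamma)\}\sum_{t=1}^Th_t.$$

**Proof:** Define $y_{s,t}(y)=r_s+\gamma_sy_{s+1,t}(y)$. Then (5.3) and (5.5) are unchanged. The arguments for (2.3), (5.4) and Lemmas 6.1 and 6.2 treat one step from $t-1$ to $t$ at a time, and they hold with the rate $\gamma_{t-1}\in[0,1]$ in that step.

As in Theorem 6.1, trial $t$ therefore contributes at most $Y^2\kappa(\gamma_{t-1})h_t\le Y^2\kappa(\gamma)h_t$. It also contributes at most $Y^2(Q_t-\gamma_{t-1}Q_{t-1})$.

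Let $U_t=\gamma_{t-1}U_{t-1}+h_t$ with $U_0=0$. Iterating (2.3) within an episode and applying the Cauchy-Schwarz inequality gives $q_t\le HU_t$. By induction $Q_t\le HU_t$. Hence

$$\sum_{t=1}^T(Q_t-\gamma_{t-1}Q_{t-1})=Q_T+\sum_{t<T}(1-\gamma_t)Q_t\le H\Big(U_T+\sum_{t<T}(1-\gamma_t)U_t\Big)=H\sum_{t=1}^Th_t.\qquad\square$$

For $\gamma=1$ the factor is $\ell$, where Theorem 7.1 of Forster and Warmuth has $4\ell-3$. The factor $\ell$ matches their lower bound (4.2) in every dimension.

For $\gamma<1$, the last calculation with one infinite episode shows that

$$M_T\le\frac1{1-\gamma}\sum_{t=1}^Th_t.\tag{7.1}$$

## 8. A second order algorithm without clipping

Both TLS and TMM clip their predictions and need to know $Y$. Forster and Warmuth ask whether TLS needs the clipping. We do not decide this for TLS itself, but a variant of TMM needs neither clipping nor $Y$, and it still improves on Theorem 4.1.

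**Theorem 8.1.** *Let $\gamma\in[0,1)$ and $a\ge0$. Put $k_1=0$ and $k_{t+1}=\gamma(k_t+Q_tr_t)$. The predictions*
$$\hat y_t=\frac{g_t+z_t'A_t^+b_t-\gamma f_{t-1}-k_t}{1+Q_t-q_t}$$
*satisfy*
$$R_T\le\sum_{t=1}^T(Q_t-\gamma^2Q_{t-1})\,y_t^2\le(1+\gamma)Y^2M_T\le\frac{1+\gamma}{1-\gamma}\,Y^2\sum_{t=1}^Th_t.$$

**Proof:** Let $D_t=Q_t-\gamma^2Q_{t-1}\ge0$ and $W_t(y)=\sum_{s\le t}D_s\,y_{s,t}(y)^2$. Then
$$W_t(y)=W_{t-1}(r_{t-1}+\gamma y)+D_ty^2,$$
and induction gives $W_t(y)=Q_ty^2+2k_ty+\text{const}$. By (5.3), $F_t-W_t$ is concave and its derivative vanishes at $\hat y_t$. With (5.4) we get
$$\max_{\mathbb R}(F_t-W_t)=(F_t-W_t)(\hat y_t)\le(F_{t-1}-W_{t-1})(r_{t-1}+\gamma\hat y_t).$$
By induction $F_T\le W_T$ everywhere. Evaluating at $y_T$ proves the first inequality. The others follow from $\sum_tD_t=Q_T+(1-\gamma^2)\sum_{t<T}Q_t$ and (7.1). □

## 9. Lower bounds

We return to the outcomes (1.1) with $\gamma\in[0,1)$. Every bounded sequence $(y_t)$ is the sequence of outcomes for the signals $r_t=y_t-\gamma y_{t+1}$, so it suffices to construct outcomes. Our constructions are random and do not depend on the learner. The bounds therefore also hold in expectation for randomized learners.

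For $m\in[0,1]^T$ put

$$m_{T+1}=1,\qquad u_t=1-\gamma+\gamma m_{t+1},\qquad v_t=u_t^2-m_t^2.$$

Call $m$ *admissible* if $v_t\ge0$ for all $t\le T$, and define

$$\Phi_T=\max_{m\text{ admissible}}\ \sum_{t=1}^Tq_tv_t.\tag{9.1}$$

The first of the following three lemmas turns a martingale into a lower bound. Adding martingale noise to a predictable mean is a known way to prove such bounds for regression (Rakhlin & Sridharan, 2014; see also Chen et al., 2026). The second lemma supplies the martingale, and the third supplies a good vector $m$.

**Lemma 9.1.** *Fix $a\ge0$ and $x_1,\ldots,x_T$. On a finite probability space, let $\delta_1,\ldots,\delta_T$ be martingale differences for a filtration $(\mathcal F_t)$, and let $g_t$ be $\mathcal F_{t-1}$-measurable. Put*
$$w_t=\sum_{s=1}^t\delta_sA_s^+z_s,\qquad\eta_t=\sum_{s=t}^T\gamma^{s-t}\delta_s,\qquad y_t=g_t+w_{t-1}\cdot x_t+\eta_t,$$
*and $y_t=0$ for $t>T$. Then every learner has $\mathrm ER_T\ge\sum_{t=1}^Tq_t\,\mathrm E\delta_t^2$.*

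**Proof:** The difference $y_t-\eta_t$ is $\mathcal F_{t-1}$-measurable, and $\eta_t-\gamma\eta_{t+1}=\delta_t$. So $r_t$ is $\mathcal F_t$-measurable for $t<T$, and $\hat y_t$ is $\mathcal F_{t-1}$-measurable. Since $\mathrm E(\eta_t\mid\mathcal F_{t-1})=0$, the expected loss of the learner is at least
$$\sum_{t=1}^T\mathrm E\eta_t^2=\sum_{s=1}^T\mathrm E\delta_s^2\sum_{t\le s}\gamma^{2(s-t)}.$$
The comparator $w_T$ has the residuals
$$y_t-g_t-w_T\cdot x_t=\sum_{s=t}^T\delta_s(\gamma^{s-t}-x_t'A_s^+z_s).$$
The $\delta_s$ are orthogonal. So the expected loss of $w_T$, including $a\|w_T\|^2$, is
$$\sum_{s=1}^T\mathrm E\delta_s^2\Big(\sum_{t\le s}\gamma^{2(s-t)}-2z_s'A_s^+z_s+z_s'A_s^+A_sA_s^+z_s\Big).$$
The last two terms in the bracket add up to $-q_s$. □

**Lemma 9.2.** *For every admissible $m$ there are, on a finite probability space, martingale differences $\delta_t$ and $\mathcal F_{t-1}$-measurable variables $\mu_t$ with $|\mu_t|=m_t$, $|\delta_t|\le2$, $\mathrm E(\delta_t^2\mid\mathcal F_{t-1})=v_t$, and*
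$$\Big|\mu_t+\sum_{s=t}^k\gamma^{s-t}\delta_s\Big|\le1\qquad\text{for all }t,k\le T.\tag{9.2}$$

**Proof:** We generate signs $\sigma_t\in\{-1,1\}$, starting with $\sigma_0=1$. Let $\mathcal F_t$ be generated by $\sigma_1,\ldots,\sigma_t$. Put $\mu_t=\sigma_{t-1}m_t$ and draw $\sigma_t$ with conditional mean $\mu_t/u_t$. This is possible because $m_t\le u_t$ and $u_t>0$.

Then $\delta_t=\sigma_tu_t-\mu_t$ has conditional mean $0$ and conditional variance $v_t$. Moreover $\mu_t+\delta_t=(1-\gamma)\sigma_t+\gamma\mu_{t+1}$. For $k\ge t$ this gives
$$\mu_t+\sum_{s=t}^k\gamma^{s-t}\delta_s=(1-\gamma)\sum_{s=t}^k\gamma^{s-t}\sigma_s+\gamma^{k+1-t}\mu_{k+1},$$
which is a convex combination of points of $[-1,1]$. For $k<t$ the sum in (9.2) is empty. □

**Lemma 9.3.** *For every $\theta\in[0,1]$ there is an admissible $m$ such that each $t\le T$ has $m_t=1-\theta$ or $v_t=0$, and*
$$\sum_{t=1}^Tq_tv_t\ge\theta(2-\theta-\gamma\theta)M_T.$$

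**Proof:** Let $d_{T+1}=0$. Going backwards, let $d_t=\theta$ if $Q_t=q_t$, and $d_t=\gamma d_{t+1}$ otherwise. Then $0\le\gamma d_{t+1}\le d_t\le\theta$. With $m_t=1-d_t$ we get
$$v_t=(d_t-\gamma d_{t+1})(2-d_t-\gamma d_{t+1})\ge(d_t-\gamma d_{t+1})(2-\theta-\gamma\theta)\ge0.$$
If $Q_t\ne q_t$, then both $d_t-\gamma d_{t+1}$ and $Q_t-\gamma Q_{t-1}$ vanish. Therefore
$$\sum_tq_t(d_t-\gamma d_{t+1})=\sum_tQ_t(d_t-\gamma d_{t+1})=\sum_td_t(Q_t-\gamma Q_{t-1})=\theta M_T.\qquad\square$$

**Theorem 9.1.** *Consider the offset model with $a\ge0$, and fix any instances $x_1,\ldots,x_T$. Then*
$$\min_{\text{learners}}\ \sup\ R_T=Y^2\Phi_T,$$
*where the learners may depend on $x_1,\ldots,x_T$, and the supremum is over all offsets and signals with outcomes in $[-Y,Y]$. Furthermore,*
$$\frac{M_T}{1+\gamma}\le\Phi_T\le B_T\le M_T.$$

**Proof:** By scaling we may take $Y=1$. For the lower bound, apply Lemma 9.2 to a maximizer of (9.1). Then apply Lemma 9.1 with $g_t=\mu_t-w_{t-1}\cdot x_t$. The outcomes $\mu_t+\eta_t$ lie in $[-1,1]$ by (9.2), and $\mathrm ER_T\ge\Phi_T$.

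For the upper bound, use the variables $s_t=m_t^2$. Each function
$$v_t=(1-\gamma)^2+2\gamma(1-\gamma)\sqrt{s_{t+1}}+\gamma^2s_{t+1}-s_t$$
is concave on $[0,1]^T$, and all of them are positive when $s_1,\ldots,s_T$ are small. So (9.1) is a concave program that satisfies Slater's condition. By Lagrange duality (Rockafellar, 1970, Theorem 28.2) there are $\lambda_t\ge0$ such that, with $P_t=q_t+\lambda_t$,
$$\Phi_T=\max_{m\in[0,1]^T}\sum_{t=1}^TP_tv_t.$$
Write $v_t=(1-m_t^2)-(1-u_t^2)$ and use $u_T=1$ and $P_0=0$. The maximization splits over the coordinates of $m$, and its value is $\sum_t\Delta(P_{t-1},P_t)$. By Lemma 6.2, TMM with the numbers $P_t$ guarantees $R_T\le\Phi_T$.

Theorem 6.1 now implies $\Phi_T\le B_T\le M_T$. Lemma 9.3 with $\theta=1/(1+\gamma)$ gives $\Phi_T\ge M_T/(1+\gamma)$. □

As an example, let the instances run cyclically through the $n$ canonical basis vectors. The diagonal entries of $A_t$ are $t/n+O(1)$, and $\|z_t\|^2$ converges geometrically to $\zeta=\frac{1+\gamma^n}{(1-\gamma^2)(1-\gamma^n)}$. So $q_t=n\zeta/t+O(t^{-2})$, and $Q_t=q_t$ for all large $t$. The $t$-th term of $B_T$ is thus $\frac{1-\gamma}{1+\gamma}q_t+O(t^{-2})$. The choice $m_t=\frac\gamma{1+\gamma}$ gives $v_t=\frac{1-\gamma}{1+\gamma}$ for $t<T$. Hence both $B_T$ and $\Phi_T$ equal

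$$\frac{1+\gamma^n}{(1+\gamma)^2(1-\gamma^n)}\;n\ln T+O(1).$$

For $\gamma=0.9$ and $n=100$ the leading factor is below $0.28$, while Theorem 4.1 gives $37$.

The next theorem shows that $M_T$ also measures the difficulty of each sequence of instances when there are no offsets.

**Theorem 9.2.** *Consider the standard model with $a>0$, and let $X>0$ and $\varepsilon\in(0,1)$. There is a constant $C=C(\varepsilon,n,\gamma,a,X)$ with the following property. For all $T$, all instances $x_1,\ldots,x_T$ of norm at most $X$, and every learner, even one that knows these instances, there are signals with outcomes in $[-Y,Y]$ such that*
$$R_T\ge Y^2\Big(\frac{1-\varepsilon}{(1+\gamma)^2}\,M_T-C\Big).$$

The proof is in Appendix A. Recall that TMM guarantees $Y^2B_T\le Y^2M_T$, and note that $(1+\gamma)^2<4$.

Finally, the factor $\kappa(\gamma)$ is optimal.

**Theorem 9.3.** *Consider the standard model with $\gamma\in[0,1)$, $a>0$ and $n\ge2$.*

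(i) *Let $c\ge0$. If some learner has $R_T\le cY^2\ln\det(\frac1aA_T)+C$ for all $T$ and all sequences with outcomes in $[-Y,Y]$, then $c\ge\kappa(\gamma)$. The same is true with $\sum_th_t$ in place of the log-determinant.*

(ii) *For all $X,\varepsilon>0$ there is a constant $C$ such that, for every $T$ and every learner, some sequence with $\|x_t\|\le X$ and outcomes in $[-Y,Y]$ has*
$$R_T\ge(n-1-\varepsilon)\,\kappa(\gamma)\,Y^2\ln T-C.$$

The proof uses blocks of geometrically growing instances, and it stores the offset in one coordinate of the instance. It is given in Appendix B.

## 10. Conclusion and open problems

The relative loss in temporal-difference learning is governed by the leverages of the eligibility traces. One efficient algorithm attains the optimal worst-case factor $\kappa(\gamma)$, and it is within a small constant factor of the optimum on each sequence of instances.

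Some gaps remain. The exact formula of Theorem 9.1 is for the offset model. In the standard model we know the value of a sequence only up to a factor of about $(1+\gamma)^2$ and an additive constant. For bounded instances and fixed $a>0$, we have placed the worst-case coefficient of $Y^2\ln T$ between $(n-1)\kappa(\gamma)$ and $n\kappa(\gamma)$. Its exact value is open, as is the optimality of $\kappa(\gamma)$ for $n=1$. We also do not know how far the ratio $1+\gamma$ in Theorem 9.1 can be reduced by a learner that sees the instances one at a time.

## Appendix A: Proof of Theorem 9.2

Without offsets, the term $w_{t-1}\cdot x_t$ in Lemma 9.1 uses up part of the range $[-Y,Y]$. We keep it small by stopping the martingale. Let $K=n/(1-\gamma)^2$.

**Lemma A.1.** *If $a>0$, then $\sum_{t=1}^T\|A_t^{-1}z_t\|^2\le K/a$.*

**Proof:** Put $A_s=aI$ for $s\le0$. By the Cauchy-Schwarz inequality,
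$$z_tz_t'\le\frac1{1-\gamma}\sum_{s=1}^t\gamma^{t-s}x_sx_s'=\sum_{k\ge1}\gamma^{k-1}(A_t-A_{t-k}).$$
For positive definite $A$ and $B$ we have $A^{-1}(A-B)A^{-1}\le B^{-1}-A^{-1}$, because the difference is $(B^{-1}-A^{-1})B(B^{-1}-A^{-1})$. Hence
$$\|A_t^{-1}z_t\|^2\le\sum_{k\ge1}\gamma^{k-1}\operatorname{Tr}(A_{t-k}^{-1}-A_t^{-1}).$$
For each $k$, the sum of the traces over $t$ telescopes to at most $kn/a$. Finally $\sum_kk\gamma^{k-1}=(1-\gamma)^{-2}$. □

**Lemma A.2.** *Let $a>0$ and $\beta\in(0,1)$, fix the instances, and let $m$ be admissible. There are martingale differences $\delta_t$ and $\mathcal F_{t-1}$-measurable $\mu_t$ with $|\mu_t|=m_t$ such that, in the notation of Lemma 9.1,*
$$(1-\beta)v_t\le\mathrm E\delta_t^2\le v_t,\qquad|\mu_t+\eta_t|\le1,\qquad\|w_t\|\le3\sqrt{K/(\beta a)}.$$

**Proof:** Start with the variables of Lemma 9.2. Since $v_t\le1$, Lemma A.1 gives $\mathrm E\|w_T\|^2\le K/a$. Let $\tau$ be the first $t$ with $\|w_t\|^2>K/(\beta a)$, or $T$ if there is none. By Doob's maximal inequality, $\tau<T$ has probability at most $\beta$.

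Replace $\delta_t$ by $\delta_t\mathbf 1\{t\le\tau\}$. The event $\{t\le\tau\}$ lies in $\mathcal F_{t-1}$, so these are martingale differences with second moments $v_t\Pr(t\le\tau)$. The second claim is (9.2) with $k=\tau$. The third holds because, by Lemma A.1, each step of $w_t$ has length at most $2\sqrt{K/a}$. □

**Proof of Theorem 9.2:** Fix $\beta\in(0,1)$ and let $\bar a=a+9KX^2/\beta^3$. A bar marks quantities computed with $\bar a$ instead of $a$. Clearly $R_T\ge\bar R_T$.

Apply Lemma 9.3 with $\bar a$ and $\theta=2/(2+\gamma)$, and then Lemma A.2 with $\bar a$. If $m_t=1-\theta$, then $|\eta_t|\le1+m_t=2-\theta$. Otherwise $v_t=0$, so $\delta_t=0$ and $\eta_t=\gamma\eta_{t+1}$. By backward induction, $|\eta_t|\le2-\theta$ for all $t$. The choice of $\bar a$ gives $|w_{t-1}\cdot x_t|\le\beta$.

Multiply all $\delta_t$ by $Y/(2-\theta+\beta)$ and apply Lemma 9.1 with $\bar a$ and $g_t=0$. The outcomes lie in $[-Y,Y]$, and
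$$\mathrm ER_T\ge Y^2\,\frac{(1-\beta)\,\theta(2-\theta-\gamma\theta)}{(2-\theta+\beta)^2}\,\bar M_T.$$
As $\beta\to0$ the fraction tends to $(1+\gamma)^{-2}$. Choose $\beta$ so that it is at least $(1-\varepsilon)(1+\gamma)^{-2}$.

It remains to compare $\bar M_T$ with $M_T$. Diagonalizing $A_t$ shows
$$0\le q_t-\bar q_t\le(\bar a-a)\|A_t^{-1}z_t\|^2.$$
Since $Q_t=\max_{s\le t}\gamma^{t-s}q_s$, we have $Q_t\le\bar Q_t+\sum_{s\le t}\gamma^{t-s}(q_s-\bar q_s)$. Inserting this into the last expression in (2.1) and using Lemma A.1 gives
$$M_T-\bar M_T\le\sum_{t=1}^T(q_t-\bar q_t)\le\frac{9K^2X^2}{a\beta^3}.\qquad\square$$

## Appendix B: Proof of Theorem 9.3

We may take $Y=1$. Let $p\in[0,1)$ attain the maximum in (1.3), and put
$$u=1-\gamma+\gamma p,\qquad\rho=\frac{2-\gamma+\gamma p}{1+p}>1.$$

*Blocks.* Fix an integer $L$. A block with scale $\xi>0$ in coordinate $i$ consists of $L$ *idle* trials with instance $0$, followed by $L$ *active* trials. The instance in the $k$-th active trial is $\xi\rho^{k-L}$ times the $i$-th basis vector. We use sequences of blocks, possibly followed by further idle trials.

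Let $m_t=p$ in active trials. In idle trials let $m_t=u_t$, defined backwards from $m_{T+1}=1$. Then $u_t\ge m_{t+1}\ge p$ for all $t$, so $m$ is admissible. In the last trial of a block, $1-u_t\le\gamma^L$. So in the $k$-th active trial we have $v_t\ge\nu_k$, where
$$\nu_k=u^2-p^2\quad(k<L),\qquad\nu_L=\max\{0,\,1-p^2-2\gamma^L\}.$$
In that trial the $i$-th coordinate of $z_t$ is at least $\xi\zeta_k$, where
$$\zeta_k=\sum_{j=1}^k\gamma^{k-j}\rho^{j-L}=\rho^{k-L}\,\frac{1-(\gamma/\rho)^k}{1-\gamma/\rho}.$$
Put $S_L=\sum_{k=1}^L\zeta_k^2\nu_k$ and $N_L=\sum_{k=1}^L\rho^{2(k-L)}$. The matrices $A_t$ are diagonal, and the block adds $\xi^2N_L$ to the $i$-th diagonal entry. If this entry equals $\Lambda$ at the end of the block, then

$$\sum_{t\text{ in the block}}q_tv_t\ge\frac{\xi^2S_L}{\Lambda}.\tag{B.1}$$

Let $L\to\infty$ and sum from $k=L$ downwards. Dominated convergence gives
$$N_L\to\frac{\rho^2}{\rho^2-1},\qquad S_L\to\frac{\rho^2}{(\rho-\gamma)^2}\Big(1-p^2+\frac{u^2-p^2}{\rho^2-1}\Big).$$
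By (6.1) with $m=p$,

$$\frac{S_L}{N_L}\to\frac{(1-p^2)\rho^2-(1-u^2)}{(\rho-\gamma)^2}=\frac{(1-p^2)\rho}{\rho-\gamma}=\kappa(\gamma).\tag{B.2}$$

*Removing the offsets.* Given instances $x_t$ and offsets $g_t$, present the instances $\tilde x_t=(x_t,g_t/\omega)$ in the standard model, for some constant $\omega>0$. A learner for these instances is also a learner for the offset model. The weight vector $(w,\omega)$ predicts $g_t+w\cdot x_t$. So the relative loss in the standard model is at least that in the offset model minus $a\omega^2$.

*Proof of (i).* It suffices to treat $n=2$, since further coordinates can be set to zero. Fix $\alpha>1$. Take $J$ one-dimensional blocks with scales $\alpha,\alpha^2,\ldots,\alpha^J$, so $T=2LJ$. Generate offsets and outcomes from the above $m$ as in the proof of Theorem 9.1, and remove the offsets with $\omega=1$.

After block $j$ we have $\Lambda\le a+N_L\alpha^{2j}/(1-\alpha^{-2})$. By Lemma 9.1 and (B.1), as $J\to\infty$,

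$$\mathrm ER_T\ge(1-o(1))\,J\,(1-\alpha^{-2})\frac{S_L}{N_L}.\tag{B.3}$$

We next bound the determinant of $\tilde A=aI+\sum_t\tilde x_t\tilde x_t'$ for every realization. The constants in the $O(\cdot)$ terms depend only on $a$, $\gamma$, $\alpha$ and $L$.

In block $j$ we have $|z_t|\le\alpha^j/(1-\gamma)$ and $A_t\ge\min\{a,1\}\,\alpha^{2(j-1)}$. So the steps of the scalar $w_t$ in this block are $O(\alpha^{-j})$. Summing geometric series gives $w_T=O(1)$, and $w_T-w_{t-1}=O(\alpha^{-j})$ for $t$ in block $j$. It follows that
$$w_Tx_t+g_t=\mu_t+(w_T-w_{t-1})x_t=O(1).$$
The vectors $e=(1,0)'$ and $\tilde e=(w_T,1)'$ form a basis with determinant one. By Hadamard's inequality,
$$\det\tilde A\le(e'\tilde Ae)(\tilde e'\tilde A\tilde e)=O(\alpha^{2J})\cdot O(J).$$
Thus $\ln\det(\tilde A/a)\le2J\ln\alpha+O(\ln J)$. Comparing with (B.3) gives
$$c\ge\frac{1-\alpha^{-2}}{2\ln\alpha}\cdot\frac{S_L}{N_L}.$$
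Letting $\alpha\to1$ and then $L\to\infty$ proves $c\ge\kappa(\gamma)$. The claim for $\sum_th_t$ follows from the first inequality in (3.1).

*Proof of (ii).* In each of the coordinates of $\mathbb R^{n-1}$ take $J=\lfloor T/(2L(n-1))\rfloor$ blocks with scale $X/2$. Let the remaining trials be idle. Use the martingale of Lemma A.2 and the offsets $g_t=\mu_t-w_{t-1}\cdot x_t$.

The outcomes $\mu_t+\eta_t$ lie in $[-1,1]$. The offsets satisfy $|g_t|\le\Gamma$, where $\Gamma=1+3X\sqrt{K/(\beta a)}$ does not depend on $T$. Remove the offsets with $\omega=2\Gamma/X$, so that $\|\tilde x_t\|\le X$. By Lemma 9.1 and (B.1),

$$\mathrm ER_T\ge(1-\beta)(n-1)\sum_{j=1}^J\frac{S_L}{4a/X^2+jN_L}-a\omega^2\ge(1-\beta)(n-1)\frac{S_L}{N_L}\ln T-C,$$

with $C$ independent of $T$. By (B.2), the claim follows for small $\beta$ and large $L$. □
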